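# Regret Limits of Kernel State-of-Charge Feedback in Quadratic-Cost Storage Dispatch with I.I.D. Netload

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi, Baker and Xu dispatch long-duration storage by tracking a state-of-charge (SoC) reference, which kernel regression computes from hindsight-optimal scenarios and the controller's own recent SoC. This paper determines how far tuning can improve that closed loop. The model has one lossless store of capacity $H$ without power limits, bounded i.i.d. netload of unit variance, and quadratic cost. The regression window is fixed, scenarios are unlimited, and the tracking problem is solved exactly. As $H\to\infty$, the best non-anticipatory regret per period has order $H^{-2}$. If the marginal cost at the mean netload is nonzero, every tuning has regret $\Omega(H^{-1})$, and this is tight. If that marginal cost is zero, or stored energy is credited at that cost, there is a phase transition. With bandwidth $H^\alpha$, $1/2\le\alpha\le1$, and constant loop gain $\gamma$, the regret has order $H^{-\min\{2,\,1+2\gamma(1-\alpha)\}}$. The best tuning then exceeds the optimal regret by an asymptotic factor strictly between $1$ and $1.04$. Bandwidths chosen by prediction error never reach the optimal order.

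## I. Introduction

An isolated microgrid with long-duration energy storage (LDES) must decide how much energy to hold long before it knows the weather. One practical method solves many scenarios in hindsight, regresses the optimal SoC on recent observations, and penalizes deviations from the prediction. Qi, Baker and Xu [1] add the SoC history to the regression inputs and choose the bandwidth by mean squared error (MSE). They state a regret bound that improves as the penalty and the number of scenarios grow.

The added input creates a feedback loop. In training it is the oracle's SoC, but in operation it is the controller's own. The reference follows the store while the store follows the reference. An accurate predictor nearly returns the current SoC and gives little guidance, so prediction error alone cannot determine regret.

This paper analyzes the loop for one lossless store with quadratic cost and bounded i.i.d. netload. Unless stated otherwise, the window is fixed, scenarios are unlimited, the tracking problem is solved exactly, and $H\to\infty$. The contributions are:

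1. *Feedback Law:* We show that the learned reference equals the current SoC plus an explicit smoothing bias, up to an error that is bounded uniformly in the capacity and the bandwidths.
2. *Lower Bound for All Tunings:* With nonzero marginal cost at the mean netload, the best tuning has regret $\Theta(H^{-1})$, against an optimum of $\Theta(H^{-2})$.
3. *Phase Transition:* When that marginal cost is zero or is offset by a price credit, we give necessary and sufficient conditions for regret $O(H^{-2})$. They exclude MSE-based bandwidths.
4. *Limit of Improvement:* In the same case, suitable tuning comes within 4% of the optimal regret, and no tuning attains it asymptotically. The 4% guarantee also holds with $H^2\log^2H$ scenarios.

Section II reviews earlier work and Section III defines the model. Section IV states the main theorems, Section V applies them to specific tuning rules, and Section VI concludes. The longer proofs are in the Appendix.

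## II. Literature Review

Kernel-learned SoC references based on netload appear in [2], [3], and a related method is used for peak shaving in [4]. The SoC input was introduced in [1]. The regret proof there bounds the gap between exact reference tracking and the oracle by terms that vanish per period as the penalty, the scenario count and the model resolution grow. That proof does not account for the loop. In the model below, the regret instead has a lower bound that increases with the penalty.

Other recent bounds concern different algorithms. Asgari and Neely [5] obtain optimal storage regret against a class of comparator policies. Anunrojwong, Kumar and Kumar [6] bound hindsight regret for trading with capacity proportional to the horizon. They identify a drift that repels inventory from zero, similar to the drift found here.

The hindsight solution of our model is a taut string. For Brownian netload, Lifshits and Setterqvist [7] found the optimal adaptive cost $\pi^2/H^2$ by minimizing Fisher information. Lifshits and Podchishchailov [8] found the law of the string's slope and the hindsight cost $\pi^2/(6H^2)$. Both constants are theirs, and we prove discrete versions only to fix the benchmark. Our analysis also needs the law of the string's position.

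In imitation learning, history inputs are known to produce policies that copy their own past [9], and smoothing is used to obtain closed-loop guarantees [10]. A Gaussian kernel average moves along the gradient of a log-density. This is the mean-shift or Tweedie identity [11], recently applied to policies on history windows in [12]. We also use the clipping recursion of total-variation denoising [13] and the duality between reflection and absorption [14]. To our knowledge, no earlier work gives matching regret bounds or limiting constants for the loop of [1].

## III. Problem Formulation and Preliminaries

### A. Oracle Multi-Period Economic Dispatch

The netload is $\xi_t=\mu+z_t$, $t\in\mathbb Z$, where the $z_t$ are i.i.d. with mean $0$, variance $1$ and $|z_t|\le a$. Let $d_t\in\mathbb R$ be the dispatchable supply, measured from its cheapest level. With fixed end states, the **oracle economic dispatch (OED)** is

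$$\min\sum_t d_t^2\quad\text{s.t.}\quad h_t=h_{t-1}+d_t-\xi_t\in[0,H].\tag{1}$$

The marginal cost at the mean netload is $2\mu$.

A non-anticipatory policy chooses $h_t$ from the information $\mathcal F_t$, which contains $\xi_t$ and is independent of future netloads. Put $u_t=d_t-\mu$. Since the SoC is bounded, the long-run average cost is $\mu^2+J$, where

$$J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E u_t^2 .$$

Let $J^\star$ be the same quantity for OED. The regret per period is $\mathrm{Reg}=J-J^\star$. A terminal contract does not affect these averages.

Below, $c,C>0$ depend only on the netload law and on parameters declared fixed. We write $\asymp$ for two-sided bounds with such constants. All bounds are for sufficiently large $H$.

**Proposition 1. Hindsight SoC Law.** As both ends of the horizon recede, the OED solution converges almost surely to a stationary process $h_t^\star$ with the following properties.

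(i) $|h_t^\star-h_{t-1}^\star|\le2a$, and resampling $n$ netloads changes $h_t^\star$ by at most $2an$.

(ii) There is a coupling with $|h_t^\star-HY|\le2a$, where $Y\in[0,1]$ has distribution function

$$F(y)=(1-y)(1-\pi y\cot\pi y).\tag{2}$$

The density $p=F'$ is smooth on $[0,1]$ and symmetric about $1/2$, with $p(0)=0$, $p'(0)>0$ and $p''<0$.

(iii) $H^2J^\star\to\pi^2/6$.

**Proposition 2. Non-Anticipatory Benchmark.** The infimum $\mathrm{Reg}_{\rm opt}$ of the regret over all non-anticipatory policies satisfies $H^2\,\mathrm{Reg}_{\rm opt}\to5\pi^2/6$. In particular, $J/2\le\mathrm{Reg}\le J$ for every such policy.

The proofs are in Appendices A and C.

### B. Kernel Reference and Single-Period Dispatch

Let $\mathbb E^\star$ average over an independent scenario $(\xi^\star,h^\star)$. For a window $W\ge1$ and bandwidths $b,\beta\in(0,\infty]$, define

$$\hat h_t=\frac{\mathbb E^\star[\omega_th_t^\star]}{\mathbb E^\star[\omega_t]},\qquad
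\omega_t=\exp\Big(-\frac1{2W}\sum_{i=1}^W\Big[\frac{(h^\star_{t-i}-h_{t-i})^2}{b^2}+\frac{(\xi^\star_{t-i}-\xi_{t-i})^2}{\beta^2}\Big]\Big).\tag{3}$$

This is the estimator of [1] with unlimited scenarios. Using two bandwidths covers any relative scaling of SoC and netload. The choice $b=\beta=\infty$ gives the constant average reference. The initial SoC window is taken constant.

For a penalty $\theta>0$, the **trajectory-guided economic dispatch (TED)** minimizes $d_t^2+\theta(h_t-\hat h_t)^2$ subject to the constraint in (1). We solve it exactly after observing $\xi_t$, whereas [1] approximates it by online convex optimization. Let $\Pi$ denote projection onto $[0,H]$. Then

$$h_t=\Pi\big(h_{t-1}-\xi_t+\vartheta(\hat h_t-h_{t-1}+\xi_t)\big),\qquad\vartheta=\frac\theta{1+\theta}.\tag{4}$$

A *tuning* is a choice of $(\theta,b,\beta)$, which may depend on $H$ and on the netload law. Its *loop gain* is

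$$\gamma=\vartheta\,\bar b^{\,2},\qquad\bar b=\min\{b,H\}.$$

Adding the price credit $-2\mu h_t$ to the TED objective replaces $d_t^2$ by $u_t^2$, up to a constant. Neither $h^\star$ nor (3) depends on $\mu$. Hence every result for $\mu=0$ also holds for the credited TED with any $\mu$.

## IV. Closed-Loop Structure and Regret Analysis

### A. The Reference as a Feedback Law

Let $U=HY$, and let $\tilde p$ be the density of $U+bN$, where $N$ is an independent standard normal variable. Define the smoothing bias

$$m(x)=b^2\,(\log\tilde p)'(x),$$

with $m(x)=H/2-x$ when $b=\infty$.

**Proposition 3. Feedback Equivalence.** Fix $C_0$. If $|h_{t-i}-h_{t-1}|\le C_0W$ for $1\le i\le W$, then

$$|\hat h_t-h_{t-1}-m(h_{t-1})|\le CW,$$

where $C$ does not depend on $H$, $W$, $b$, $\beta$ or the observed netloads.

The proof is in Appendix B. Informally, for $\mu=0$ and a small penalty, the SoC behaves like a diffusion with drift $\gamma(\log\tilde p)'$ and equilibrium density proportional to $\tilde p^{\,2\gamma}$. The bias of the estimator keeps the store away from its limits. The proofs work directly with the discrete process.

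### B. Lower Bound for All Tunings

**Theorem 1. Nonzero Marginal Cost.** Let $\mu\ne0$ and $1\le W\le H$. Every tuning of (3)–(4) satisfies

$$\mathrm{Reg}\ge\frac c{WH}.$$

The average reference with $\vartheta=8|\mu|/H$ has $\mathrm{Reg}\le C/H$.

For a fixed window, learning therefore gains at most a constant factor over the average reference. It loses a factor of order $H$ against the best policy. The next two theorems show that the price credit removes this loss, but only under specific tuning.

### C. Phase Transition and Limiting Constant

**Theorem 2. Phase Transition.** Let $\mu=0$.

(i) Every window and tuning satisfy $\mathrm{Reg}\ge c\big(\vartheta^2+\gamma/(WH^2)\big)$.

(ii) Fix $K$. If $\vartheta WH\le K$ and $\gamma\le K$, then

$$\mathrm{Reg}\asymp\frac1{H^2}+\frac1H\Big(\frac{\bar b}H\Big)^{2\gamma}.\tag{5}$$

(iii) Fix $W$. A sequence of tunings has $\mathrm{Reg}=O(H^{-2})$ if and only if $\theta H$, $\gamma$ and $H(\bar b/H)^{2\gamma}$ are all bounded. In that case $\liminf\gamma\ge1$ and $c\sqrt H\le b\le H^{1-c}$, with $c$ depending on the sequence.

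The second term in (5) is the cost of periods in which the store is empty or full. When it is negligible, the constant can be identified. For $\gamma\ge1$, put

$$\Phi(\gamma)=\frac{\int_0^1\big((p^\gamma)'\big)^2\,dy}{\int_0^1p^{2\gamma}\,dy}.$$

**Theorem 3. Limit of Improvement.** Let $\mu=0$ and fix $W$.

(i) If $\theta H\to0$, $\gamma\to\gamma_0\in[1,\infty)$ and $H(\bar b/H)^{2\gamma}\to0$, then

$$H^2\,\mathrm{Reg}\to\Phi(\gamma_0)-\pi^2/6.\tag{6}$$

(ii) The infimum $\mathrm{Reg}_{\rm ker}$ of the regret over all tunings satisfies

$$1<\liminf_{H\to\infty}\frac{\mathrm{Reg}_{\rm ker}}{\mathrm{Reg}_{\rm opt}}\le\limsup_{H\to\infty}\frac{\mathrm{Reg}_{\rm ker}}{\mathrm{Reg}_{\rm opt}}<1.04 .$$

The hypotheses of (i) hold for any $\beta$ and

$$b=H^\alpha,\qquad\vartheta=\gamma_0H^{-2\alpha},\qquad\gamma_0>1,\qquad\tfrac12<\alpha<1-\tfrac1{2\gamma_0}.\tag{7}$$

Taking $\gamma_0$ close enough to $1$ gives a ratio below $1.04$. Optimality would require $p^\gamma$ to be a multiple of $\sin\pi y$. The hindsight density is close to that shape, but none of its powers equals it. The proofs are in Appendices D and E.

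## V. Analytical Case Study

Throughout this section $\mu=0$ and $W$ is fixed.

### A. Sensitivity to Bandwidth and Penalty

Theorem 2 gives the following rates for every $\beta$. In the middle two rows $\gamma>0$ is constant.

| Bandwidth $b$ | Penalty | Regret per period |
|---|---|---|
| $O(1)$ | $\theta=O(1/H)$ | $\Theta(H^{-1})$ |
| $\sqrt H$ | $\vartheta=\gamma/H$ | $\Theta(H^{-\min\{2,\,1+\gamma\}})$ |
| $H^\alpha$, $\frac12\le\alpha\le1$ | $\vartheta=\gamma H^{-2\alpha}$ | $\Theta(H^{-\min\{2,\,1+2\gamma(1-\alpha)\}})$ |
| any | $\theta\ge c$ | $\Omega(1)$ |

### B. Bandwidth Selection by Prediction Error

Define the MSE as the mean squared error of (3) when it receives the window of an independent hindsight trajectory and predicts that trajectory's next SoC.

**Corollary 1. MSE Tuning Is Suboptimal.** The minimum MSE over bandwidths is $O(1)$. Every sequence of tunings with $\mathrm{Reg}=O(H^{-2})$ has MSE $\Omega(\log H)$. Hence bandwidths whose MSE is within a constant factor of the minimum give $H^2\,\mathrm{Reg}\to\infty$, whatever the penalty.

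*Proof.* We use Lemma 1 of Appendix B. Since $|m'|\le1$, Propositions 1 and 3 give $\sqrt{\mathrm{MSE}}=(\mathbb E\,m(U)^2)^{1/2}+O(1)$. For $b=1$ this is $O(1)$.

An order-optimal sequence has $c\sqrt H\le b\le H^{1-c}$. Integrating the lower bound on $-m'$ from $x$ to $H/2$, where $m$ vanishes, gives $m(x)\ge cb^2/x$ on $[b,H/8]$. Therefore

$$\mathbb E\,m(U)^2\ge c\int_b^{H/8}\frac{b^4}{x^2}\,\frac x{H^2}\,dx\ge c\log H .$$

Applying this to subsequences proves the last claim. ∎

### C. Finitely Many Scenarios

**Proposition 4. Scenario Count.** Use a fixed tuning of the form (7) with $\beta\ge1$. Replace $\mathbb E^\star$ in (3) by the average over $S\ge H^2\log^2H$ independent scenarios. Then (6) holds for the regret averaged over the scenarios.

The exponent of $H$ in this count does not depend on the input dimension $2W$. The proof is in Appendix F.

## VI. Conclusion and Discussion

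In the model studied here, with a fixed window, the SoC input of [1] turns kernel regression into a feedback controller whose strength comes from smoothing bias. With nonzero marginal cost, no tuning improves on order $H^{-1}$. A price credit, a wide bandwidth and a small penalty bring the same estimator within 4% of the optimal regret as $H\to\infty$. No tuning closes the remaining gap.

The results do not cover seasonal or correlated netload, conversion losses, power limits, a second store, or the piecewise linear costs used in [1]. The lower bounds concern unlimited scenarios. Theorem 1 separates the method from the optimum whenever $W=o(H)$. Windows comparable to the storage duration, which the case study of [1] selects, remain open.

## Appendix

### A. Proof of Proposition 1

**(1) Crossing Formula.** With fixed end states, OED minimizes $\sum u_t^2$. Given $h_t=h$, let $V_t(h)$ and $\bar V_t(h)$ be the least such costs up to and after time $t$. Both are convex. Let $A_t(\lambda)$ minimize $V_t(h)-2\lambda h$, and let $B_t(\lambda)$ minimize $\bar V_t(h)+2\lambda h$.

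Without the bound on $h$, each minimization separates and gives $u=\lambda$ in the adjacent period. Restricting a convex function to $[0,H]$ projects its minimizer. Hence

$$A_t=\Pi(A_{t-1}+\lambda-z_t),\qquad B_{t-1}=\Pi(B_t-\lambda+z_t).\tag{8}$$

As $\lambda$ increases, $A_t$ rises continuously from $0$ to $H$, and $B_t$ falls continuously from $H$ to $0$. Their common value at a crossing minimizes $V_t+\bar V_t$, so

$$h_t^\star=\max_\lambda\min\{A_t,B_t\}=\min_\lambda\max\{A_t,B_t\}.\tag{9}$$

By the same separation, $u_t^\star$ is the unique root of $A_{t-1}(\lambda)+\lambda-z_t=B_t(\lambda)$.

**(2) Stationary Limit.** Choose $\epsilon>0$ such that both $z_t>\epsilon$ and $z_t<-\epsilon$ have positive probability. A run of $\lceil H/\epsilon\rceil$ values below $-\epsilon$ sets $A=H$ for all $\lambda\ge0$. An equally long run above $\epsilon$ sets $A=0$ for all $\lambda\le0$. The same argument applies to $B$.

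Almost surely, the functions $A_t$ and $B_t$ therefore stop changing once the ends are far enough away. Their limits are stationary and independent of each other. They satisfy $(A_t,B_t)=(H,0)$ for $\lambda\ge\operatorname{ess\,sup}z$ and $(A_t,B_t)=(0,H)$ for $\lambda\le\operatorname{ess\,inf}z$. We may thus restrict (9) to $|\lambda|\le a$. Part (i) follows from (8) and (9), since $\Pi$ is 1-Lipschitz.

**(3) Marginal Law.** Parametrize $\lambda=\kappa^{-1}\log\mathbb Ee^{\kappa z}$. This is an increasing bijection from $\mathbb R$ onto $(\operatorname{ess\,inf}z,\operatorname{ess\,sup}z)$. Put

$$L=H+2a,\qquad k=\kappa L,\qquad G_k(y)=\frac{e^{ky}-1}{e^k-1}.$$

Values at $\kappa=0$ are defined by continuity.

Fix $x\in(0,H)$. Iterating (8) backward shows that $A_t<x$ exactly when the walk started at $x$, with steps $z_t-\lambda,\ z_{t-1}-\lambda,\dots$, leaves $(0,H]$ at the top. Its overshoot is at most $2a$. The increasing function $v\mapsto(e^{\kappa v}-1)/\kappa$ of this walk is a martingale. Optional stopping gives

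$$G_k(x/L)\le\mathbb P(A_t<x)\le G_k\big((x+2a)/L\big).\tag{10}$$

The same bounds hold for $B_t$ with $-k$ in place of $k$.

There are independent thresholds $k_A,k_B$ with $\{A_t<x\}=\{k<k_A\}$ and $\{B_t<x\}=\{k>k_B\}$. By (9), $h_t^\star<x$ exactly when $k_B<k_A$. Stochastic comparison using (10) gives

$$F(x/L)\le\mathbb P(h_t^\star<x)\le F\big((x+2a)/L\big),\qquad F(y):=\int_{\mathbb R}G_k(y)\,\partial_kG_{-k}(y)\,dk .$$

To evaluate $F$, write $G_{\pm k}(y)=e^{\mp k(1-y)/2}s(k)$, where $s(k)=\sinh(ky/2)/\sinh(k/2)$. The integrand equals $ss'+(1-y)s^2/2$, and the first term integrates to zero. Using $\sinh^{-2}v=4\sum_{n\ge1}ne^{-2nv}$ for $v>0$, we obtain

$$F(y)=\sum_{n\ge1}\frac{2y^2(1-y)}{n^2-y^2},$$

which is (2). The quantile coupling gives $LY-2a\le h_t^\star\le LY$, so $|h_t^\star-HY|\le2a$.

Formula (2) shows that $F(1-y)=1-F(y)$ and $F(y)\sim\pi^2y^2/3$ at $0$. Partial fractions give

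$$p''(y)=-6\sum_{n\in\mathbb Z\setminus\{0,1\}}\frac{n(n-1)}{(y-n)^4}<0\quad\text{on }[0,1].$$

This proves (ii).

**(4) Oracle Cost.** Fix $v>0$ and take $\lambda=v/(2H)$, so that $k\to v$. By Step (1) and (10),

$$\mathbb P(2Hu_t^\star>v)=\mathbb P(A_{t-1}+\lambda-z_t<B_t)\to\int_0^1G_v\,dG_{-v}=-\frac d{dv}\,\frac v{e^v-1}.$$

The event requires $A_{t-1}<H/2+a$ or $B_t\ge H/2-a$. Hoeffding's lemma gives $k\ge v/a^2$. For $H\ge12a$, the probability is therefore at most $2G_k(3/4)\le2e^{-v/(4a^2)}$. It is zero if $\lambda\ge\operatorname{ess\,sup}z$. The lower tail is treated in the same way. Dominated convergence yields

$$H^2J^\star\to\int_0^\infty\frac v{e^v-1}\,dv=\frac{\pi^2}6.\qquad∎$$

### B. Proof of Proposition 3

Put $\delta(x)=\min\{x,H-x\}$ and $Z=(U-x)/b$. Let $\mathbb E_x$ denote expectation after reweighting by $e^{-Z^2/2}$. Differentiating $\tilde p$ gives

$$m(x)=\mathbb E_xU-x,\qquad m'(x)=\operatorname{Var}_x(U)/b^2-1.$$

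The density $p_U$ of $U$ is concave on $[0,H]$. Thus $p_U(x+s/k)\ge p_U(x+s)/k$ for $x\in[0,H]$ and $k\ge1$, and

$$\mathbb P(|U-x|\le kr)\le k^2\,\mathbb P(|U-x|\le r).\tag{11}$$

After reweighting, the event $k-1<|Z|\le k$ has probability at most $k^2e^{1/2-(k-1)^2/2}$. Consequently

$$\mathbb E_xe^{2|Z|}\le C,\qquad x\in[0,H].\tag{12}$$

**Lemma 1. Bias Estimates.** The function $m$ is odd about $H/2$, and $-1\le m'\le0$ on $\mathbb R$. On $[0,H]$,

$$|m|\le\frac{C\bar b^2}{\delta+\bar b},\qquad-m'\ge\frac{c\,\bar b^2}{(\delta+\bar b)^2}.$$

If $b\le H$, then also $\tilde p\asymp(\delta+b)/H^2$ on $[0,H]$.

*Proof.* Oddness follows from the symmetry of $p$. For $b>H$, the bounds follow from $|m|\le H$ and $\operatorname{Var}_x(U)\le H^2/4$.

Let $b\le H$. The density $p_U$ is $C/H^2$-Lipschitz on $\mathbb R$, and $p_U\asymp\delta/H^2$ on $[0,H]$. This gives $|\tilde p'|\le C/H^2$ and the upper bound on $\tilde p(x)=\mathbb E\,p_U(x+bN)$. For the lower bound, take $x\le H/2$ and restrict to $N\in[1/8,1/4]$. The bound on $|m|$ follows.

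The Brascamp–Lieb inequality [15] states that a density $e^{-V}$ on an interval, with $V''>0$, has variance at most $\mathbb E[1/V'']$. Since $p'^2-pp''$ is positive on $[0,1]$, the reweighted law has $V''\ge b^{-2}+c\,\delta^{-2}$. By this inequality and Jensen's,

$$-m'(x)\ge\mathbb E_x\frac{cb^2}{\delta(U)^2+cb^2}\ge\frac{cb^2}{\mathbb E_x\delta(U)^2+cb^2}>0 .$$

For $x\in[0,H]$, (12) gives $\mathbb E_x\delta(U)^2\le2\delta(x)^2+Cb^2$. ∎

We now prove the proposition. Resample the scenario's $W$ window netloads, and couple $U$ to the resulting oracle SoC at time $t$. Then $U$ is independent of the original window netloads. Proposition 1 gives $|h^\star_{t-i}-U|\le6aW$ for $0\le i\le W$.

Absorb the netload factor of $\omega_t$ into the probability measure. By independence, this leaves the law of $U$ unchanged.

Put $x=h_{t-1}$ and $D=(C_0+6a)W$. Let $r$ be the root mean square of $h^\star_{t-i}-h_{t-i}$ over the window. Then $\big|r-|U-x|\big|\le D$, and $\hat h_t-x$ is within $D$ of

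$$\tilde m=\frac{\mathbb E[(U-x)e^{-r^2/2b^2}]}{\mathbb E[e^{-r^2/2b^2}]}.$$

It remains to show that $\tilde m=m(x)+O(D)$. For $b=\infty$ the two are equal.

*Case $D\le b<\infty$.* Write $e^{-r^2/2b^2}=e^{-Z^2/2}\chi$, where $|\log\chi|\le(D/b)(1+|Z|)$. Then $|\chi-1|\le(D/b)e^{1+|Z|}$ and $\chi\ge e^{-1-|Z|}$. By (12),

$$\tilde m-m(x)=b\,\frac{\mathbb E_x[(Z-\mathbb E_xZ)(\chi-1)]}{\mathbb E_x\chi}=O(D).\tag{13}$$

*Case $b<D$.* The weight is at least $e^{-2D^2/b^2}$ when $|U-x|\le D$. It is at most $e^{-(k-1)^2D^2/2b^2}$ when $kD<|U-x|\le(k+1)D$, $k\ge1$. By (11),

$$|\tilde m|\le3D+D\sum_{k\ge3}(k+1)^3e^{2-(k-1)^2/2}\le CD.$$

Also $|m(x)|\le Cb\le CD$. ∎

### C. Long-Run Averages and Proof of Proposition 2

For a given policy, choose horizons along which the limit superior defining $J$ is attained. For a bounded process $X_t$, let $\langle X_t\rangle$ be the limit of $T^{-1}\sum_{t\le T}\mathbb EX_t$ along a fixed free ultrafilter on those horizons. This average is linear, positive and invariant under time shifts. In particular, $\langle u_t^2\rangle=J$ and $\langle f(h_t)-f(h_{t-1})\rangle=0$ for bounded $f$. The *frequency* of an event is the average of its indicator.

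**Lemma 2. Bounds for Every Policy.**

(i) The frequency of $h_t\in I$, for an interval $I$, is at most $(|I|+2a)\sqrt J$.

(ii) If $H^2J$ stays bounded, then $H^2J\ge\pi^2+H^2\langle\operatorname{Var}(u_t\mid\mathcal F_{t-1})\rangle-o(1)$.

*Proof.* (i) Let $f''=1$ within distance $a$ of $I$ and $f''=0$ elsewhere, with $|f'|\le|I|/2+a$. Since $h_t=h_{t-1}-z_t+u_t$,

$$\mathbb E[f(h_t)-f(h_{t-1})]\ge\tfrac12\mathbb P(h_{t-1}\in I)-(|I|/2+a)\,\mathbb E|u_t|.$$

Average this and use $\langle|u_t|\rangle\le\sqrt J$.

(ii) Fix $k\in(0,\pi)$, and let $f'(x)=w(x)=(2k/H)\tan(k(x/H-1/2))$. Then $w'/2-w^2/4=k^2/H^2$, $w'=O(H^{-2})$ and $w''=O(H^{-3})$. Also $|u_t-z_t|^3\le C(1+Hu_t^2)$. Taylor expansion of $f$ at $h_{t-1}$ gives $\langle wu_t+w'/2\rangle=O(H^{-3})$. Therefore

$$J=k^2/H^2+\big\langle(u_t+w(h_{t-1})/2)^2\big\rangle+O(H^{-3}).$$

The middle term dominates the average conditional variance. Let $H\to\infty$ and then $k\uparrow\pi$. ∎

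**Lemma 3. Cost of an Approximate Feedback Law.** Fix $K$, and let $0<\eta\le K/H$ and $0\le\vartheta\le\eta$. Let $q\in C^1[-2a,H+2a]$ be odd about $H/2$, with $q^2\le\eta$ and $|q'|\le\eta$. Suppose that

$$h_t=\Pi(y_t),\qquad y_t=h_{t-1}+g_t-(1-\vartheta)z_t,\qquad|g_t-q(h_{t-1})|\le\eta,$$

where $g_t$ is $\mathcal F_{t-1}$-measurable. Define

$$\nu(x)=e^{2\int_0^xq},\qquad\rho_0=\Big(\int_0^H\nu\Big)^{-1},\qquad Q=\rho_0\int_0^Hq^2\nu .$$

(i) $c\rho_0\le J\le C(Q+\rho_0+H^{-2})$.

(ii) Suppose $\eta H\to0$, $H^2Q\to Q_\infty<\infty$ and $H^2\rho_0=O(1)$. Then $\liminf H^2J\ge Q_\infty$. If also $H^2\rho_0\to0$, then $H^2J\to Q_\infty$.

*Proof.* For large $H$ we have $|g_t|\le2\sqrt\eta$ and $|y_t-h_{t-1}|\le2a$. Put $\rho=\langle|y_t-h_t|\rangle$.

**(1) Occupation Formula.** Let $\psi>0$ be even about $H/2$, with $|\psi'|\le\varepsilon\psi$ for a sufficiently small $\varepsilon\ge0$. We claim that

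$$\langle\psi(h_t)\rangle=e^{O(\eta H+\varepsilon+H^{-1/2})}\,\rho\int_0^H\psi\nu .\tag{14}$$

For $s=\pm1$ and a constant $\Gamma$ chosen below, set

$$w(x)=2\int_{H/2}^x\psi(v)\frac{\nu(v)}{\nu(x)}e^{-2s\Gamma\eta(x-v)}\,dv,\qquad x\ge H/2.$$

Extend $w$ oddly about $H/2$, and let $f'=w$. Then

$$w'/2+qw=\psi-s\Gamma\eta|w|.$$

Put $E=(\varepsilon+\sqrt\eta)\psi+\eta|w|$. Once $\Gamma\eta\le\sqrt\eta$, this equation gives $|w'|\le2\psi+4\sqrt\eta|w|$. It also gives $|w''|\le CE$ and $|E'|\le CE$ almost everywhere, with $C$ independent of $\Gamma$. Thus $E$ changes by at most a constant factor over one step.

The step $y_t-h_{t-1}$ has conditional mean $q+O(\eta)$ and conditional second moment $1+O(\eta)$. Taylor expansion at $h_{t-1}$ gives

$$\big|\,\mathbb E[f(y_t)-f(h_{t-1})\mid\mathcal F_{t-1}]-\psi+s\Gamma\eta|w|\,\big|\le C_1E,$$

with $C_1$ independent of $\Gamma$. Choose $\Gamma=C_1$. For $s=1$, the conditional increment is at most $(1+C_1(\varepsilon+\sqrt\eta))\psi$. For $s=-1$, it is at least $(1-C_1(\varepsilon+\sqrt\eta))\psi$.

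The average increment equals $\langle f(y_t)-f(h_t)\rangle$. By symmetry, this is $\rho$ times a value of $w$ on $[H,H+2a]$. The logarithmic derivative of $\psi\nu$ is at most $\varepsilon+2\sqrt\eta$ in absolute value, so

$$\int_H^{H+2a}\psi\nu\le C(\varepsilon+H^{-1/2})\int_0^H\psi\nu .$$

Every such value of $w$ is therefore $e^{O(\eta H+\varepsilon+H^{-1/2})}\int_0^H\psi\nu$. The two choices of $s$ give the two sides of (14).

**(2) Cost.** Apply (14) to $\psi=1$ and to $\psi=q^2+(\eta/\varepsilon)^2$, which satisfies $|\psi'|\le2|q|\eta\le\varepsilon\psi$. We obtain $\rho\asymp\rho_0$ and

$$\langle q(h_t)^2\rangle+(\eta/\varepsilon)^2=e^{O(\eta H+\varepsilon+H^{-1/2})}\big(Q+(\eta/\varepsilon)^2\big).\tag{15}$$

Since $u_t=g_t+\vartheta z_t+(h_t-y_t)$,

$$J=\big(\langle q(h_t)^2\rangle^{1/2}+O(\eta)\big)^2+\langle(h_t-y_t)^2\rangle+O(\sqrt\eta\,\rho).\tag{16}$$

The middle term lies in $[0,2a\rho]$. A small constant $\varepsilon$ in (15) gives the upper bound in (i). The choice $\varepsilon=\sqrt{\eta H}$ gives (ii).

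Finally, suppose $h_{t-1}\in\{0,H\}$. With conditional probability at least $c$, the netload pushes outward with $|z_t|>\epsilon$, where $\epsilon$ is as in Appendix A. Since $g_t$ is small, the SoC then stays fixed and $u_t=z_t$. The frequency of boundary states is at least $\rho/(2a)$, so $J\ge c\rho$. ∎

*Proof of Proposition 2.* Lemma 2(ii) gives $\liminf H^2\inf J\ge\pi^2$. For the converse, fix $\gamma_0$ and $\alpha$ as in (7), and put $\ell=H^\alpha$. Use the policy $h_t=\Pi(h_{t-1}+q(h_{t-1})-z_t)$ with

$$q(x)=\gamma_0\frac d{dx}\log\sin\frac{\pi(x+\ell)}{H+2\ell}.$$

Lemma 3(ii) applies with $\vartheta=0$, $\eta=C/\ell^2$ and $\rho_0\asymp H^{-1}(\ell/H)^{2\gamma_0}$. It gives $H^2J\to\pi^2\gamma_0^2/(2\gamma_0-1)$. Let $\gamma_0\downarrow1$ and use Proposition 1(iii). ∎

### D. Proofs of Theorems 1 and 2

By Proposition 2, it suffices to bound $J$.

**(1) A Common Lower Bound.** The reference is $\mathcal F_{t-1}$-measurable. By (4), $u_t$ has slope at least $\vartheta$ as a function of $z_t$. Hence

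$$\operatorname{Var}(u_t\mid\mathcal F_{t-1})\ge\vartheta^2,\qquad J\ge\vartheta^2.\tag{17}$$

We may assume $(4a+1)\sqrt J\le1/4$, since otherwise the lower bounds in Theorems 1 and 2(i) are immediate. Consider the event

$$0<h_t<H,\qquad\sum_{i=1}^W|u_{t-i}|\le W,\qquad|u_t|\le2\sqrt J.$$

By Lemma 2(i) and Markov's inequality, its frequency is at least $1-4a\sqrt J-\sqrt J-1/4\ge1/2$.

On this event, $\mu+u_t=\vartheta(\hat h_t-h_{t-1}+\xi_t)$, and Proposition 3 applies with $C_0=a+1$. Since $\vartheta\le\sqrt J$, the state $h_{t-1}$ lies in

$$I=\{x\in[0,H]:|\vartheta m(x)-\mu|\le C_2W\sqrt J\}.$$

This set is an interval because $m$ is monotone. Lemma 2(i) gives $|I|\sqrt J\ge1/4$. The definition of $I$ gives $|I|\min_I(-\vartheta m')\le2C_2W\sqrt J$. Therefore

$$WJ\ge c\,\min_I(-\vartheta m').\tag{18}$$

Lemma 1 gives $-\vartheta m'\ge c\gamma/H^2$. With (17), this proves Theorem 2(i).

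Now let $\mu\neq0$. Lemma 1 also gives $-m'\ge c|m|/H$. If $C_2W\sqrt J\le|\mu|/2$, then $\vartheta|m|\ge|\mu|/2$ on $I$, and (18) yields $J\ge c/(WH)$. Otherwise $J\ge c/W^2\ge c/(WH)$. This proves the lower bound in Theorem 1.

**(2) Upper Bound in Theorem 1.** The average reference $\hat h$ is within $2a$ of $H/2$. For $\vartheta=8|\mu|/H$, the point $x_0=\hat h-(1-\vartheta)\mu/\vartheta$ lies in $[H/4,3H/4]$, and

$$h_t=\Pi\big(x_0+(1-\vartheta)(h_{t-1}-x_0-z_t)\big).$$

Projection does not increase the distance to $x_0$, so $\langle(h_t-x_0)^2\rangle\le1/\vartheta$.

When the projection is inactive, $u_t=-\vartheta(h_{t-1}-x_0-z_t)$. These periods contribute at most $\vartheta+\vartheta^2$ to $J$. The other periods have frequency at most $16/(\vartheta H^2)$, and $|u_t|\le C$ throughout. Thus $J\le C/H$.

**(3) Theorem 2(ii).** Each SoC increment is at most $a+\vartheta H\le a+K$, so Proposition 3 always applies. Take

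$$g_t=\vartheta(\hat h_t-h_{t-1}),\qquad q=\vartheta m,\qquad\eta=CW\vartheta.$$

Lemma 1 gives $|q'|\le\vartheta$ and $q^2\le C\vartheta^2(\bar b+1)^2\le C\vartheta$ on $[-2a,H+2a]$. The hypotheses of Lemma 3 therefore hold.

If $b>H$, then $|q|\le K/H$ on $[0,H]$. Hence $\rho_0\asymp1/H$ and $Q\le C/H^2$.

If $b\le H$, then $\nu=(\tilde p/\tilde p(0))^{2\gamma}\asymp((\delta+b)/b)^{2\gamma}$. Hence

$$\rho_0\asymp\frac1H\Big(\frac bH\Big)^{2\gamma},\qquad Q\le\frac{C\gamma^2}{H^{1+2\gamma}}\int_b^{2H}v^{2\gamma-2}\,dv.$$

For $\gamma\ge3/4$, this gives $Q\le C/H^2$. For $\gamma<3/4$, use $v^{2\gamma}\le b^{2\gamma}(v/b)^{3/2}$ to get

$$Q\le C\rho_0\,\gamma^2b^{-3/2}H^{1/2}\le C\rho_0\,\vartheta^{3/4}H^{1/2}\le C\rho_0.$$

In all cases, Lemma 3(i) and Proposition 2 give (5).

**(4) Theorem 2(iii).** Parts (i) and (ii) give the equivalence. Suppose the three quantities are bounded. Then $\bar b^2=\gamma/\vartheta\ge c\gamma H$, so

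$$C\ge H(\bar b/H)^{2\gamma}\ge(c\gamma)^\gamma H^{1-\gamma}.$$

The factor $(c\gamma)^\gamma$ is bounded below. Hence $\liminf\gamma\ge1$ and $b\ge c\sqrt H$. Since $\gamma$ is bounded, $(\bar b/H)^{2\gamma}\le C/H$ also forces $b\le H^{1-c}$. ∎

### E. Proof of Theorem 3

**(1) Limiting Cost.** Suppose $b/H\to0$ and $\gamma\to\gamma_0\in[1,\infty)$. Put $P(y)=H\tilde p(Hy)$, the Gaussian smoothing of $p$ at scale $b/H$. Then

$$H^2Q=\gamma^2\int_0^1P'^2P^{2\gamma-2}\Big/\int_0^1P^{2\gamma}.$$

On $(0,1)$ we have $P\to p$, $P'\to p'$, $|P'|\le C$ and $c\min\{y,1-y\}\le P\le C$. Once $\gamma\ge3/4$, both integrands are at most $C\min\{y,1-y\}^{-1/2}$. Thus $H^2Q\to\Phi(\gamma_0)$. Lemma 3(ii) and Proposition 1(iii) prove part (i).

**(2) Strict Lower Bound.** Wirtinger's inequality gives $\Phi(\gamma)\ge\pi^2$, with equality only if $p^\gamma$ is a multiple of $\sin\pi y$. Since $p$ vanishes linearly at $0$, equality would force $\gamma=1$. That case is excluded by $p''(0)<0$. Hence $\Phi(\gamma)>\pi^2$ for all $\gamma\ge1$.

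Suppose some sequence of capacities and tunings had $H^2J\to\pi^2$. Lemma 2(ii) and (17) force $\vartheta H\to0$. By Theorem 2(iii), along a subsequence we have $\gamma\to\gamma_0\in[1,\infty)$, $b/H\to0$ and $H^2\rho_0=O(1)$. Step (1) and Lemma 3(ii) then give $\liminf H^2J\ge\Phi(\gamma_0)>\pi^2$, a contradiction.

**(3) Upper Bound.** By (7) and the continuity of $\Phi$, it suffices to prove $\Phi(1)<\frac{31}{30}\pi^2$, because $(\frac{31}{30}-\frac16)/\frac56=1.04$.

Write $F(y)-y=1-2y-\pi y(1-y)\cot\pi y$. Its sine coefficients follow from

$$\cot\pi y\,\sin2\pi ny=1+2\sum_{k=1}^{n-1}\cos2\pi ky+\cos2\pi ny$$

and $\int_0^1y(1-y)\cos2\pi ky\,dy=-1/(2\pi^2k^2)$. Differentiating the sine series gives

$$p(y)=1-\sum_{n\ge1}c_n\cos2\pi ny,\qquad c_n=4n\Big(\sum_{k\ge n}\frac1{k^2}-\frac1n-\frac1{2n^2}\Big).$$

The Euler–Maclaurin formula gives $0<c_n<2/(3n^2)$. The first three coefficients are

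$$c_1=\tfrac{2\pi^2}3-6,\qquad c_2=\tfrac{4\pi^2}3-13,\qquad c_3=2\pi^2-\tfrac{59}3.$$

Since $p(0)=p(1)$, Parseval's identity applies to both $p$ and $p'$. It yields

$$\frac{\Phi(1)}{\pi^2}=\frac{2\sum n^2c_n^2}{1+\frac12\sum c_n^2}\le\frac{2\big(c_1^2+4c_2^2+9c_3^2+\frac49\sum_{n\ge4}n^{-2}\big)}{1+\frac12(c_1^2+c_2^2+c_3^2)}<\frac{1.2227}{1.1833}<\frac{31}{30}.\qquad∎$$

### F. Proof of Proposition 4

Include the scenarios in $\mathcal F_0$. Fix $t$ and condition on the observed netload window, which is independent of the scenarios. Couple each scenario $j$ to a variable $U_j$ as in Appendix B. Its netload weight $\zeta_j$ lies in $[e^{-2a^2},1]$ and is independent of $U_j$.

For each integer $x\in[0,H]$, put $Z_j=(U_j-x)/b$. Consider the empirical means of

$$\zeta_je^{-Z_j^2/2}\varphi(Z_j),\qquad\varphi(Z)\in\{1,\ Z,\ e^{2|Z|}\}.$$

The summands are i.i.d. and bounded. Their second moments are $O(n_x)$, where $n_x=\mathbb Ee^{-Z_j^2/2}\ge cb^2/H^2$ by Lemma 1. By Bernstein's inequality, each mean deviates from its expectation by more than $n_x/b$ with probability at most $2e^{-cS/H^2}$. The union of these events over $x$ and $\varphi$ has probability smaller than any power of $1/H$.

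Outside this union, the empirical weighted law satisfies (12) and gives $bZ$ the mean $m(x)+O(1)$, simultaneously for all integers $x$. These are the only facts used in (13). Apply that argument at $x=\lfloor h_{t-1}\rfloor$, increasing $D$ by $1$. The conclusion of Proposition 3 then holds except with the same small probability, uniformly in $t$.

In the exceptional periods we still have $|g_t|\le\vartheta H=o(1)$, so $y_t$ stays in the domain of Lemma 3. In the proof of Lemma 3(ii), the quantities $\sup|w|$, $\sup\psi$ and $1/\inf\psi$ are at most polynomial in $H$. The exceptional periods therefore change (14) by a factor $1+o(1)$ and (16) by $o(H^{-2})$. Step (1) of Appendix E now gives (6). ∎
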